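\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nH}[1]{\left\|#1\right\|_{\cH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\freq}{\mathrm{freq}}
\newcommand{\el}{\mathrm{el}}

\title{When Does Copyright Reduce to Privacy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy and near access-freeness (NAF) protect a training work by limiting its influence on every output of a generative model, including outputs that do not resemble it. Elkin-Koren, Hacohen, Livni and Moran argued that this misses the aims of copyright, and suggested that a work should constrain only the outputs that are \emph{linked} to it. We formalize this suggestion and determine exactly when it escapes the limitations of privacy. For any symmetric link relation, a class of discriminators can be fooled under linked NAF, uniformly over all sets of admissible works, if and only if it has finite VC dimension and can be fooled privately, with a common sample size, on every clique of mutually linked works. The only obstruction beyond VC dimension is a long threshold pattern inside a clique. Without such a pattern, one can protect any group of works up to a constant fraction of the corpus, with an arbitrarily small NAF parameter. This covers expression that enters the corpus through derivatives. We also show that passing from the cliques to the whole domain can require exponentially more data, and that polynomially many samples suffice when works carry boundedly many elements and only rare elements are protected.
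\end{abstract}

\section{Introduction}

A generative model is useful because it learns from existing works, and many of those works are protected by copyright. The best known mathematical responses to this tension rest on algorithmic stability. Differential privacy (DP) \cite{dmns,blm} and near access-freeness (NAF) \cite{vkb} both certify that an output would have been about as likely had a given work been withheld from training.

Elkin-Koren, Hacohen, Livni and Moran \cite{ehlm} raised two objections to these certificates. They are \emph{over-inclusive}: the law lets authors take ideas, facts and methods from a work, while stability limits influence of every kind. They are also \emph{under-inclusive}: withholding a work accomplishes little when its expression is still present in derivatives and excerpts. The same authors observed that a better choice of safe models may not cure the first problem, since under NAF the safe model of any one work can veto any output. They suggested allowing such a veto only when the output is linked to the work, and left this relaxation unexplored.

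The hope behind the suggestion has a precise meaning in learning theory. With no constraint, one can generate data that fools a class of discriminators exactly when the class has finite VC dimension. With privacy one needs finite Littlestone dimension \cite{almm,blm,bunlm,ggkm}, which excludes even thresholds on a line. We therefore ask:

\begin{center}
\emph{If a work constrains only the outputs linked to it, which generation tasks become possible,\\ and which remain as hard as they are under privacy?}
\end{center}

We answer this question for every class of Boolean discriminators and every symmetric link relation. The relation is supplied from outside. It may encode substantial similarity, or the sharing of a protected element, and it may leave a work unlinked from its parodies. We assume no transitivity, geometry or sparsity.

The answer (Theorem~\ref{thm:main}) is that the privacy barrier survives on cliques and nowhere else. Inside a set of pairwise linked works the relaxation changes nothing, so every such set must admit private generation. This local condition, together with finite VC dimension, turns out to be sufficient. It remains sufficient when almost all pairs of works are linked, and when the cliques overlap in an arbitrary way.

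The learner behind this result (Theorem~\ref{thm:learner}) also addresses the second objection. It compares the model with safe models from which a whole group of works has been withheld, and the group may be a constant fraction of the corpus. Its sample size is exponential in a polynomial of the relevant dimensions, and Theorem~\ref{thm:exp} shows that exponential growth cannot be avoided. Finally, Proposition~\ref{prop:elements} treats a second suggestion of \cite{ehlm}, that originality be judged element by element against the corpus. If works carry boundedly many elements, this version has polynomial sample complexity for every VC class.

\subsection{Related Work}

Vyas, Kakade and Barak \cite{vkb} introduced NAF in order to bound the probability of an output that resembles a given work. Their definition, and later methods built on it such as \cite{anchored}, obtain this bound by constraining the whole output distribution. Cohen \cite{cohen} gave attacks on NAF and a clean-room definition phrased in terms of substantial similarity. His positive result uses DP together with a deduplication requirement on derivatives. Liang and Lu \cite{lianglu} study a counterfactual criterion of infringement in an economic model. Bi et al.\ \cite{bi} compute the bias, in total variation, that novelty and privacy impose on sampling from finitely many cells. None of these works characterizes the tasks that are solvable under a given similarity relation.

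Our notion of utility is that of Bousquet, Livni and Moran \cite{blm}. Their work and \cite{almm,bunlm,ggkm} give the Littlestone characterization of private generation, which corresponds to the complete link relation. Under the stronger requirement of learning a class of distributions in total variation, Afzali et al.\ \cite{afzali} recently showed that learnability implies private learnability. Known ways around the Littlestone barrier give the learner some extra resource: public examples \cite{abm,bcmnuw}, examples that may be used freely in exchange for credit \cite{lmnp}, or a restricted family of data distributions \cite{bsr}. In our setting every example is protected and the corpus is arbitrary. An example acts as public data only for outputs that are not linked to it.

Several tools in our proofs come from elsewhere. Sets on which every discriminator is nearly constant, and their extraction by repeated splitting, are due to Malliaris and Shelah \cite{ms}. Minimizing over deletions and shifting the number of deletions is the idea of the shifted inverse mechanism \cite{fdy}. The Ramsey argument for thresholds follows \cite{almm}. The exponential lower bound uses fingerprinting \cite{buv} with exponential families, as in \cite{kms,lt}. Random thresholds are a standard device in replicable algorithms \cite{ilps}.

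\section{Linked stability as a surrogate for copyright}\label{sec:model}

Let $Z$ be a finite or countable set of works and let $\cH\subseteq\{0,1\}^Z$ be a nonempty class of discriminators. A \emph{model} is a distribution on $Z$. We write $p(h)=\E_{z\sim p}h(z)$ and
\[
\nH{p-q}=\sup_{h\in\cH}|p(h)-q(h)|.
\]
A \emph{corpus} is a tuple $S=(S_1,\dots,S_n)$ of works, and $\hat S$ is its empirical distribution.

Let $W\subseteq Z$ be a nonempty set of admissible works, for instance the valid responses to a prompt. A \emph{learner over $W$} with sample size $n$ maps each $S\in W^n$ to a model $p_S$ supported on $W$. It has \emph{error $\epsilon$} if $\E_{S\sim D^n}\nH{p_S-D}\le\epsilon$ for every distribution $D$ on $W$. We study what \cite{ehlm} call content safety, so any randomness in training is averaged into $p_S$. Accordingly, a learner is \emph{$(\alpha,\delta)$-private} if $p_S(E)\le e^\alpha p_{S'}(E)+\delta$ for all $E\subseteq W$ and all $S,S'$ that differ in one entry.

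\paragraph{Linked near access-freeness}
A \emph{link relation} is a symmetric and reflexive relation $\sim$ on $Z$. For $G\subseteq[n]$, let $S_{-G}$ be the corpus $S$ with the entries in $G$ replaced by blanks, and write $S_{-i}$ when $G=\{i\}$. A \emph{safe function} is any map from such redacted corpora to models, $S_{-G}\mapsto q_{S_{-G}}$.

For $\alpha\ge0$, a learner is \emph{$(\alpha,g)$-linked NAF}, or $(\alpha,g)$-LNAF, if there is a safe function such that, for every $S$ and every $G$ with $1\le|G|\le g$,
\begin{equation}\label{eq:lnaf}
p_S(z)\le e^\alpha q_{S_{-G}}(z)\qquad\text{whenever } z\sim S_i\text{ for all }i\in G.
\end{equation}
If all pairs are linked and $g=1$, this is NAF with respect to a safe function that has no access to the protected work. For a general relation, summing \eqref{eq:lnaf} over $z$ gives the conclusion for which NAF was designed. The model produces something linked to $S_i$ with at most $e^\alpha$ times the probability that a model built without $S_i$ does. The influence of $S_i$ on all other outputs is unrestricted.

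\paragraph{Cliques and ladders}
A \emph{clique} is a nonempty set of pairwise linked works. A \emph{ladder} of length $t$ is a sequence of works $x_1,\dots,x_t$ for which there are $h_1,\dots,h_t\in\cH$ with $h_j(x_i)=\one[i\le j]$. A ladder is \emph{linked} if its works form a clique.

Our main result says that a very weak form of linked NAF and a very strong one are achievable for the same tasks, and it identifies those tasks.

\begin{theorem}\label{thm:main}
For every class $\cH$ and every link relation, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item \emph{Weak protection.} There are $n$, $\alpha<\infty$ and $\epsilon<1/2$ such that every finite $W$ has an $(\alpha,1)$-LNAF learner with sample size $n$ and error $\epsilon$.
\item \emph{Strong protection.} For all $\alpha,\epsilon>0$ there is $\tau>0$ such that, for every $W$ and every $n\ge1/\tau$, some $(\alpha,\tau n)$-LNAF learner over $W$ has error $\epsilon$ and satisfies $\|p_S-\hat S\|_\cH\le\epsilon$ for every $S\in W^n$.
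\item \emph{Privacy on cliques.} $\cH$ has finite VC dimension, and there is $n$ such that every clique has a $(1,\frac1{16n})$-private learner with sample size $n$ and error $1/4$.
\item \emph{No long linked ladders.} $\cH$ has finite VC dimension, and the lengths of linked ladders are bounded.
\end{enumerate}
\end{theorem}

The quantifier over $W$ is needed for the necessity of (c) and (d). Suppose that every work had a distinct twin, identical to it under all discriminators and linked only to itself. A learner over all of $Z$ could then output the twins of its training works, whatever the cliques looked like. Theorem~\ref{thm:main} asks for protection that does not depend on such substitutes being admissible.

\paragraph{The learner}
The construction is most naturally stated for an individual corpus. The \emph{depth} of a nonempty set $Q\subseteq Z$ is the Littlestone dimension of the dual class on $Q$. Explicitly, it is the supremum of the depths of complete binary decision trees that query discriminators and in which every leaf is reached by some work of $Q$. For a corpus $S$, let $\kappa_\ell(S)$ be the smallest fraction of its entries that must be deleted so that every clique among the remaining works has depth at most $\ell$. Under condition (d), $\kappa_\ell$ is identically zero for some $\ell$ (Appendix~\ref{app:main}).

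\begin{theorem}\label{thm:learner}
Let $d,\ell\ge1$ be integers and let $\alpha,\epsilon,\delta\in(0,1]$. There is $\tau>0$ with
\[
\frac1\tau\le\exp\left(O\left(\frac{d^2\ell}{\epsilon^4}\log\frac2\epsilon\right)\right)\cdot\frac{\log(2/\delta)}{\alpha^2}
\]
such that for every $\cH$ of VC dimension at most $d$, every link relation, every $W$ and every $n$, there is a learner over $W$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is $(\alpha,\tau n)$-LNAF.
\item If $S,S'$ agree outside a set $G$ of at most $\tau n$ positions, and every work of $E$ is linked to all $S_i$ with $i\in G$, then $p_S(E)\le e^\alpha p_{S'}(E)+\delta$.
\item For every corpus, $\|p_S-\hat S\|_\cH\le\epsilon+\kappa_\ell(S)$. The safe models in (i) obey the same bound.
\end{enumerate}
\end{theorem}

Properties (i) and (ii) need no assumption on cliques. Deep cliques affect only accuracy, and only in proportion to the part of the corpus that they occupy. Property (ii) shows that, up to an additive $\delta$, the safe model can be the learner itself, retrained with the protected works replaced by arbitrary ones.

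The proof combines two ways in which an output can be harmless to a work: it may be unlinked from the work, or it may be obtainable without the work. By Ramsey's theorem, a large batch of works contains many that are pairwise unlinked or many that are pairwise linked.

In the first case we split the unlinked works into two statistically similar halves. The second half proves that the first can be imitated by works not linked to it. The learner then discards this witness and computes an imitation from the first half alone. In the second case we have a clique of small depth. It contains a subfamily on which every discriminator is nearly constant, and the majority behavior of this subfamily can be recovered without any one of its members. The learner outputs a fixed model with that behavior.

Repeating these steps covers almost all of the batch. For each work, every model used either avoids the outputs linked to that work or belongs to a bounded list computed without it. A final step of subsampling and censoring replaces the size of this list by the factor $e^\alpha$, and replaces single works by groups.

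\section{The gap between linked stability and privacy}

We now examine the two objections of \cite{ehlm} in the light of these theorems.

\subsection{Over-inclusiveness}

\paragraph{When all pairs are linked}
Condition (d) then says that $\cH$ has no long ladders at all, which is equivalent to finite Littlestone dimension \cite[Theorem 3]{almm}. We recover the barrier for private generation. Neither the one-sidedness of NAF, nor a large fixed $\alpha$, nor the freedom to choose an access-free safe function removes it.

\paragraph{When cliques are bounded}
If cliques have bounded size, every VC class satisfies (d). This includes protection against verbatim copying, where $\sim$ is equality. It also includes dense relations. For example, divide $Z$ into a thousand parts and link all pairs of works from different parts. A typical work may now be linked to $99.9\%$ of the corpus, and still every task that is solvable without protection is solvable with it.

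\paragraph{When cliques are infinite}
Let $Z=\mathbb{Q}^2$ and link two points if they have the same first coordinate. Let $\cH$ consist of the halfplanes $\{x\le a\}$ and the non-vertical lines. The halfplanes give arbitrarily long ladders, so private generation is impossible. On a clique, each discriminator is constant or selects a single point, so linked NAF is achievable. If we add the halfplanes $\{y\le b\}$, it no longer is.

\paragraph{The cost of the reduction}
One might expect the sample size for the whole domain to be polynomial in the VC dimension and in the private sample size of the cliques. This is false.

\begin{theorem}\label{thm:exp}
There is an absolute constant $\epsilon_0>0$ with the following property. For every sufficiently large even $k$ there are a finite set $Z$, a class $\cH$ of at most $k$ discriminators, and a link relation whose cliques have at most $k$ works, such that every $(\alpha,1)$-LNAF learner over $Z$ with error $\epsilon_0$ has sample size
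\[
n>\tfrac1{10}\,e^{-\alpha/2}\sqrt k .
\]
\end{theorem}

Here the VC dimension and the depth of every clique are at most $\log_2k$. By \cite{blr}, each clique has a $(1,0)$-private learner with error $\epsilon_0$ and sample size $O(\log^2k)$. Thus, for constant $\alpha$ and error $\epsilon_0$, the worst-case sample size over tasks with VC dimension and clique depth at most $r$ lies between $2^{\Omega(r)}$ and $2^{O(r^3)}$.

\subsection{Under-inclusiveness}

Suppose that each work $z$ carries a set $\el(z)$ of protected elements, such as passages or melodies, and that distinct works are linked when they share an element. For an element $u$ let
\[
G_u=\{i:u\in\el(S_i)\},\qquad \freq_S(u)=|G_u|/n .
\]
An output that carries $u$ is linked to every work in $G_u$. Hence an $(\alpha,\tau n)$-LNAF learner satisfies
\begin{equation}\label{eq:element}
p_S(z)\le e^\alpha q_{S_{-G_u}}(z)\qquad\text{whenever }u\in\el(z)\text{ and }0<\freq_S(u)\le\tau .
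\end{equation}
The safe model on the right has seen no copy, excerpt or derivative that carries $u$. The original work need not be in the corpus, and the learner is not told which work derives from which. In the example of \cite{ehlm}, where Warhol's portraits of Prince carry expression from Goldsmith's photograph, all the portraits that carry a given element are withheld together. The number of such derivatives may grow linearly with the corpus.

One may also take \eqref{eq:element} as the entire requirement. Elements that are frequent in the corpus are then regarded as commonplace and receive no protection. This is one way to formalize the corpus-based view of originality in \cite{ehlm}. For works that carry boundedly many elements, it removes both the privacy barrier and the exponential cost.

\begin{proposition}\label{prop:elements}
Let $\cH$ have VC dimension at most $d$ and let every work carry at most $s$ elements, where $d,s\ge1$. For $\alpha,\epsilon\in(0,1]$ there is
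\[
\tau=\Omega\left(\frac{\epsilon^5\min\{\alpha,\epsilon\}}{d^2s^2}\right)
\]
such that, for every $W$ and $n$, some learner over $W$ and some safe function satisfy \eqref{eq:element} and $\|p_S-\hat S\|_\cH\le\epsilon$ for every $S\in W^n$.
\end{proposition}

Some dependence on $s$ is necessary, as we explain at the end of Appendix~\ref{app:elements}.

\section{Discussion}

Elkin-Koren et al.\ argued on legal grounds that copyright and privacy are different constraints. Theorem~\ref{thm:main} locates the difference within one formal model. Once protection is tied to links, the privacy barrier matters only where the task requires arbitrarily fine ordered distinctions among works that are all linked to one another. Everywhere else, finite VC dimension is enough.

\paragraph{What is not claimed}
Linked NAF is not a test for infringement. It takes the link relation as given, and the hard legal questions lie in choosing that relation. The guarantee concerns sampled content. It does not cover the model's weights, or a user who transforms or combines outputs as in \cite{cohen}. Our learners know the link relation, and we make no claim of computational efficiency.

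\paragraph{Open questions}
We do not know whether the dependence on $1/\epsilon$ in Theorem~\ref{thm:learner} can be made polynomial, or what the right exponent is between Theorems~\ref{thm:learner} and~\ref{thm:exp}. For an asymmetric relation, Theorem~\ref{thm:main} gives a sufficient condition (link two works if either is linked to the other) and a necessary one (link them if both are). An exact characterization in that case remains open.

\appendix
\section{Proofs}

We use the following standard bound \cite[Theorem 8.3.23 and its proof]{vershynin}. If $\cH$ has VC dimension at most $d$, with $d\ge1$, then for any works $y_1,\dots,y_m$ and independent uniform signs $\xi_j$,
\[
\E\sup_{h\in\cH}\Big|\frac1m\sum_{j=1}^m\xi_jh(y_j)\Big|\le C_0\sqrt{d/m},
\]
where $C_0$ is an absolute constant. Given $\eta>0$, put $m=\lceil4C_0^2d/\eta^2\rceil$. The bound has two consequences.
\begin{enumerate}[label=(V\arabic*)]
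\item If $y$ consists of at least $m$ independent draws from $D$, then $\E\nH{\hat y-D}\le\eta$. This follows by symmetrization.
\item Any $2m$ entries can be split into two $m$-tuples $y,y'$ with $\nH{\hat y-\hat y'}\le\eta$. To see this, pair the entries and split each pair at random.
\end{enumerate}
We also use that $\nH{\cdot}$ is convex and is at most the total variation distance.

\subsection{Proof of Theorem~\ref{thm:learner}}

Set $\eta=\epsilon/8$, take $m$ as above, and let
\[
M=\lceil2\eta^{-\ell}\rceil,\qquad R=M^{2m},\qquad b=\lceil R/\eta\rceil,\qquad K=2b^m .
\]
We first construct a learner for batches of size $b$, with the large factor $K$ in place of $e^\alpha$.

\begin{lemma}\label{lem:batch}
There is a learner $Y\mapsto P_Y$ over $W$ with sample size $b$ that has the following properties.
\begin{enumerate}
\item For each $i\in[b]$ there is a nonnegative measure $Q_{Y_{-i}}$ of total mass at most $K$, depending only on $Y_{-i}$, such that $P_Y(z)\le Q_{Y_{-i}}(z)$ for all $z\sim Y_i$.
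\item If every clique contained in $Z'\subseteq Z$ has depth at most $\ell$, then
\[
\|P_Y-\hat Y\|_\cH\le2\eta+\hat Y(Z\setminus Z').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Before seeing any data, fix a work $w_0\in W$ and make two families of choices.

Call $y\in W^m$ \emph{avoidable} if some model $\nu$ on $W$ satisfies $\nH{\nu-\hat y}\le\eta$ and gives zero probability to every work linked to an entry of $y$. For each avoidable $y$, fix such a model $\nu_y$.

Call $\sigma:\cH\to\{0,1\}$ a \emph{profile} if some model $\nu$ on $W$ satisfies $|\nu(h)-\sigma(h)|\le\eta$ for all $h$. For each profile $\sigma$, fix such a model $\nu_\sigma$.

Now let $Y\in W^b$. For $T\subseteq[b]$, let $Y_T$ be the corresponding subtuple. We say that $T$ is an \emph{avoidable block} if $|T|=m$ and $Y_T$ is avoidable, and we assign it the model $\nu_{Y_T}$. We say that $T$ is a \emph{uniform block} if $|T|\ge2$ and $\hat Y_T(h)\in[0,\eta]\cup[1-\eta,1]$ for every $h$. In that case $\sigma_T(h)=\one[\hat Y_T(h)>1/2]$ is a profile, as witnessed by $\hat Y_T$, and we assign the model $\nu_{\sigma_T}$. If $T$ is of both kinds, either assignment will do. Write $\nu^T$ for the assigned model. In both cases $\|\nu^T-\hat Y_T\|_\cH\le\eta$.

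Choose a maximal family $\mathcal T$ of disjoint blocks, let $\Lambda$ be the set of uncovered positions, and define
\[
P_Y=\sum_{T\in\mathcal T}\frac{|T|}b\,\nu^T+\frac{|\Lambda|}b\,\one_{w_0},
\]
where $\one_{w_0}$ is the point mass at $w_0$.

\emph{Proof of item 1.} For $y\in W^m$ let $\sigma_y(h)=\one[\hat y(h)>1/2]$. Put
\[
Q_{Y_{-i}}=\one_{w_0}+\sum_y\big(\nu_y+\nu_{\sigma_y}\big).
\]
Here $y$ ranges over all $m$-tuples of entries of $Y$ at positions other than $i$, with repetitions allowed, and undefined terms are omitted. The total mass is at most $1+2(b-1)^m\le K$.

Let $z\sim Y_i$. Since $P_Y$ is a convex combination, it is enough to show that $\nu^T(z)\le Q_{Y_{-i}}(z)$ for each $T\in\mathcal T$. If $T$ is avoidable and contains $i$, then $\nu^T(z)=0$. If $T$ is avoidable and does not contain $i$, then $\nu^T$ is a summand of $Q_{Y_{-i}}$.

Suppose that $T$ is uniform, and let $T'=T\setminus\{i\}$. For each $h$, the fraction of positions in $T'$ that disagree with $\sigma_T(h)$ is at most $\eta|T|/(|T|-1)\le2\eta$. By (V1), some $m$-tuple $y$ of entries of $Y_{T'}$ has $\|\hat y-\hat Y_{T'}\|_\cH\le\eta$. Then $|\hat y(h)-\sigma_T(h)|\le3\eta<1/2$ for all $h$, so $\sigma_y=\sigma_T$. Again $\nu^T$ is a summand of $Q_{Y_{-i}}$.

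\emph{Proof of item 2.} By convexity, $\|P_Y-\hat Y\|_\cH\le\eta+|\Lambda|/b$. Since $R/b\le\eta$, it suffices to show that fewer than $R$ positions of $\Lambda$ hold works of $Z'$. Suppose that $R$ of them do, and join two of these positions when their works are linked. The Erd\H{o}s--Szekeres bound \cite{grs} says that a graph on at least $\binom{M+2m-2}{2m-1}$ vertices has $2m$ pairwise non-adjacent vertices or $M$ pairwise adjacent ones. This binomial coefficient is at most $M^{2m-1}\le R$.

In the first case, split the $2m$ entries into $y,y'$ by (V2). No entry of $y'$ is linked to an entry of $y$, so $\hat y'$ shows that $y$ is avoidable. Thus $\Lambda$ contains an avoidable block.

In the second case, let $T$ be the set of $M$ positions. Its works form a clique in $Z'$, so they have depth at most $\ell$. As long as some $h$ has $\eta<\hat Y_T(h)<1-\eta$, split $T$ according to $h$. The works on one of the two sides have strictly smaller depth, since otherwise we could join their decision trees under the root $h$ and obtain a deeper tree. Replace $T$ by that side. This can happen at most $\ell$ times, and at the end $|T|\ge\eta^\ell M\ge2$. Thus $\Lambda$ contains a uniform block.

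Both cases contradict the maximality of $\mathcal T$.
\end{proof}

We now pass from batches to the corpus. Let $S\in W^n$, let $J$ be uniform on $[n]^b$, and write $S_J=(S_{J_1},\dots,S_{J_b})$. For $G\subseteq[n]$ and real $r\ge0$ define
\begin{align*}
U_S^G(z)&=\E_J\big[P_{S_J}(z)\,\one[J_1,\dots,J_b\notin G]\big],\\
f_S^r(z)&=\min\big\{U_S^G(z):\ |G|\le r\text{ and }z\sim S_j\text{ for all }j\in G\big\}.
\end{align*}
The empty set is allowed in the minimum, so $f_S^r\le U_S^\emptyset$, and $U_S^\emptyset$ is a model. The function $f_S^r$ keeps only as much of the probability of $z$ as survives the deletion of any $r$ works linked to $z$. Although the deleted works may depend on $z$, little mass is lost.

\begin{lemma}\label{lem:censor}
For every $S$ and $r$ we have $\sum_zf_S^r(z)\ge1-bKr/n$. Moreover, if $S,S'$ agree outside $G$, $|G|\le g$, and $z\sim S_j$ for all $j\in G$, then $f_S^{r+g}(z)\le f_{S'}^r(z)$.
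\end{lemma}

\begin{proof}
Fix $z$ and let $G$ attain the minimum in $f_S^r(z)$. If $J_i\in G$, then $z$ is linked to the $i$-th entry of $S_J$, so item 1 of Lemma~\ref{lem:batch} applies. Since $J_i$ is independent of the other coordinates of $J$,
\[
U_S^\emptyset(z)-f_S^r(z)\le\sum_{i=1}^b\E\big[P_{S_J}(z)\,\one[J_i\in G]\big]\le\frac rn\sum_{i=1}^b\E\big[Q_{(S_J)_{-i}}(z)\big].
\]
The right side does not involve $G$, and its sum over $z$ is at most $bKr/n$.

For the second claim, let $G'$ attain the minimum in $f_{S'}^r(z)$. The set $G\cup G'$ has size at most $r+g$, and $z\sim S_j$ for all its members, because $S_j=S'_j$ for $j\notin G$. A batch that avoids $G$ is the same in $S$ and in $S'$. Hence
\[
f_S^{r+g}(z)\le U_S^{G\cup G'}(z)=U_{S'}^{G\cup G'}(z)\le U_{S'}^{G'}(z)=f_{S'}^r(z).\qedhere
\]
\end{proof}

To define the learner, let
\[
\gamma=\frac{\min\{\alpha,\epsilon\}}4,\qquad L=1+\Big\lceil\frac2\alpha\ln\frac2\delta\Big\rceil,\qquad\tau=\frac\gamma{LbK},\qquad g=\tau n .
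\]
Since $\log(bK)=O(m^2\ell\log(1/\eta))$, this $\tau$ obeys the stated bound. Let $\pi_1,\dots,\pi_L$ be probabilities with $\pi_{j+1}=e^{\alpha/2}\pi_j$, so that $\pi_1\le e^{-\alpha(L-1)/2}\le\delta/2$. Put
\[
F_S=\sum_{j=1}^L\pi_jf_S^{jg},\qquad p_S=\frac{F_S}{\sum_zF_S(z)} .
\]
By Lemma~\ref{lem:censor} the denominator lies in $[1-\gamma,1]$. As $(1-\gamma)^{-1}\le e^{2\gamma}\le e^{\alpha/2}$, we get
\begin{equation}\label{eq:sandwich}
F_S\le p_S\le e^{\alpha/2}F_S .
\end{equation}

\emph{Property (i).} Let $q_{S_{-G}}$ be the average of $P_{S_J}$ over the tuples $J$ that avoid $G$. It depends only on the remaining works, and it is well defined for $|G|\le g<n$. If $z\sim S_i$ for all $i\in G$, then $f_S^{jg}(z)\le U_S^G(z)\le q_{S_{-G}}(z)$ for every $j\ge1$. Now apply \eqref{eq:sandwich}.

\emph{Property (ii).} For $z\in E$, Lemma~\ref{lem:censor} gives
\[
F_S(z)\le\pi_1U_S^\emptyset(z)+\sum_{j=1}^{L-1}\pi_{j+1}f_{S'}^{jg}(z)\le\frac\delta2\,U_S^\emptyset(z)+e^{\alpha/2}F_{S'}(z).
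\]
Sum over $E$, and use \eqref{eq:sandwich} together with $e^{\alpha/2}\le2$.

\emph{Property (iii).} Let $Z'$ be the set of works left after the deletion that defines $\kappa_\ell(S)$. The empirical distribution of $S_J$ has expectation $\hat S$. So convexity and item 2 of Lemma~\ref{lem:batch} give $\|U_S^\emptyset-\hat S\|_\cH\le2\eta+\kappa_\ell(S)$. Both $p_S$ and $U_S^\emptyset$ dominate $F_S$, so they are within total variation distance $\gamma$. Each safe model is within total variation distance $b\tau\le\gamma$ of $U_S^\emptyset$, since $b\tau$ bounds the probability that $J$ meets $G$. Finally, $2\eta+\gamma\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need a lower bound for ladders that applies to one-sided guarantees and to arbitrary safe functions.

\begin{lemma}\label{lem:ladder}
For all $n$, $K\ge1$ and $\epsilon<1/2$ there is $t_0$ with the following property. Let $W$ be a ladder of length $t\ge t_0$, and let $\rho=(1-2\epsilon)/(8n)$. Then no learner over $W$ with sample size $n$ and error $\epsilon$ has a safe function satisfying
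\begin{equation}\label{eq:weak}
p_S(E)\le Kq_{S_{-i}}(E)+\rho
\end{equation}
for all $S$ with distinct entries, all $i$, and all $E\subseteq W\setminus\{S_j:j\ne i\}$.
\end{lemma}

\begin{proof}
Suppose that such a learner exists. Identify $W$ with $[t]$, so that every initial segment $[1,a]$ is a discriminator. For an $n$-element set $A\subseteq[t]$, let $\bar p_A$ be the average of $p_S$ over the orderings $S$ of $A$. For an $(n-1)$-element set $B$, let $\bar q_B$ be the average of the safe models over all orderings of $B$ together with one blank. Averaging \eqref{eq:weak} gives
\begin{equation}\label{eq:sym}
\bar p_{B\cup\{x\}}(E)\le K\bar q_B(E)+\rho\qquad\text{for }x\notin B\text{ and }E\subseteq[t]\setminus B.
\end{equation}

Choose $N$ so large that $\lfloor(N-n+1)/3\rfloor\ge K/\rho$ and $n^2/(N-2)<4n\rho$. Color each set $A=\{a_0<\dots<a_n\}$ by the vector
\[
\Big(\big\lfloor\bar p_{A\setminus\{a_k\}}([1,a_k])/\rho\big\rfloor\Big)_{k=0}^n .
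\]
The number of colors depends only on $n$ and $\epsilon$. By Ramsey's theorem for hypergraphs \cite{grs}, if $t_0$ is large enough there is a set $\Omega\subseteq[t]$ of size $N$ all of whose $(n+1)$-element subsets have the same color. So there are numbers $v_0,\dots,v_n$ such that
\begin{equation}\label{eq:homog}
v_k\le\bar p_A([1,a])<v_k+\rho
\end{equation}
whenever $A\subseteq\Omega$ has $n$ elements and $a\in\Omega\setminus A$ exceeds exactly $k$ of them.

Fix $k\in[n]$. Let $B$ consist of the $k-1$ smallest and the $n-k$ largest elements of $\Omega$. The remaining elements contain at least $K/\rho$ disjoint triples $a<x<a'$ of consecutive elements of $\Omega$. The intervals $(a,a']$ are disjoint from one another and from $B$, so one of them has $\bar q_B((a,a'])\le\rho/K$. For this triple, \eqref{eq:homog} and \eqref{eq:sym} give
\[
v_k-v_{k-1}-\rho\le\bar p_{B\cup\{x\}}((a,a'])\le2\rho .
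\]
Summing over $k$ yields $v_n-v_0\le3n\rho$.

Let $D$ be uniform on $\Omega$ without its two extreme elements, and let $I=(\min\Omega,\max\Omega]$. By \eqref{eq:homog}, every $n$-element set $A$ in the support of $D$ has $\bar p_A(I)\le v_n+\rho-v_0\le4n\rho$. A sample from $D^n$ has a repeated entry with probability at most $n^2/(N-2)<4n\rho$. Hence $\E p_S(I)<8n\rho=1-2\epsilon$. But $D(I)=1$, and the indicator of $I$ is the difference of two discriminators, so error $\epsilon$ forces $\E p_S(I)\ge1-2\epsilon$. This is a contradiction.
\end{proof}

We also use a theorem of Shelah and Hodges, in the form given in \cite[Theorem 3]{almm} and applied to the dual class: a set of depth at least $\ell\ge1$ contains a ladder of length $\lfloor\log_2\ell\rfloor$. Under (d), therefore, all cliques have depth at most some $\ell\ge1$, and $\kappa_\ell(S)=0$ for every $S$.

\emph{(d) implies (b).} We may assume $\alpha,\epsilon\le1$. Apply Theorem~\ref{thm:learner} with accuracy $\epsilon/2$ and $\delta=1$. Decrease $\tau$, if necessary, so that (V1) gives $\E\|\hat S-D\|_\cH\le\epsilon/2$ for all $n\ge1/\tau$.

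\emph{(b) implies (a).} Take $\alpha=1$, $\epsilon=1/4$ and $n=\lceil1/\tau\rceil$.

\emph{(a) implies (d).} If $W$ is a linked ladder, then every admissible output is linked to every training work. So \eqref{eq:lnaf} implies \eqref{eq:weak} with $K=e^\alpha$, and Lemma~\ref{lem:ladder} bounds the length of $W$.

Next let $W$ be a shattered set of size $2k$, so that $\nH{\cdot}$ is the total variation distance on $W$. Divide $W$ into $k$ pairs, choose one work from each pair independently and uniformly, and let $D$ be uniform on the chosen works. Consider the overlap $\sum_z\min\{p_S(z),D(z)\}$. The pairs met by $S$ contribute at most $n/k$. Given $S$, each work in any other pair is chosen with probability $1/2$, so those pairs contribute at most $1/2$ in expectation. Hence $\epsilon\ge1/2-n/k$, which bounds $k$.

\emph{(d) implies (c).} Apply Theorem~\ref{thm:learner} with $\alpha=1$, $\epsilon=1/8$ and $\delta=1/(16n)$. Then $1/\tau=O(\log n)$, with a constant that depends only on $\ell$ and the VC dimension. For large $n$ we thus have $\tau n\ge1$, and the error is at most $1/4$ by (V1). When $W$ is a clique, property (ii) with $|G|=1$ is exactly $(1,\delta)$-privacy.

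\emph{(c) implies (d).} Let $W$ be a linked ladder and take a private learner over it. Define $q_{S_{-i}}$ by filling the blank with a fixed work of $W$ and running the learner. Privacy gives \eqref{eq:weak} with $K=e$ and $\epsilon=1/4$. Lemma~\ref{lem:ladder} again bounds the length. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

\emph{The task.} Let $C\subseteq\{\pm1\}^k$ be a binary linear code, written multiplicatively, such that both $C$ and its dual have minimum distance at least $k/10$. A uniformly random code of dimension $k/2$ has this property with probability tending to one. Indeed, the code and its dual each contain a given nonzero word with probability at most $2^{-k/2}$, and there are at most $2^{0.47k}$ words of weight below $k/10$.

Let $Z=[k]\times C$, and call the first coordinate of a work its label. Link two distinct works if and only if their labels differ. A clique then has at most $k$ works. The discriminators are $h_j(a,x)=\one[x_j=1]$ for $j\in[k]$.

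For $\theta\in\mathbb R^k$, let $D_\theta$ draw a uniform label and, independently, a word $x\in C$ with probability proportional to $e^{\ip\theta x}$. Let $\mu=\mu(\theta)$ and $\Sigma=\Sigma(\theta)$ be the mean and covariance of $x$. We draw $\theta\sim N(0,\lambda^2I)$ with $\lambda=2^{-20}$, and we set $\epsilon_0=\lambda/200$.

\emph{Moments.} We claim that, for large $k$,
\begin{equation}\label{eq:moments}
\E\|\mu\|_1\le k/100\qquad\text{and}\qquad\E\|\Sigma\|_{\mathrm{op}}\le2 .
\end{equation}
Put $v_j=\tanh\theta_j$, so that $e^{\ip\theta x}$ is proportional to $\prod_j(1+v_jx_j)$. For $A\subseteq[k]$ write $x^A=\prod_{j\in A}x_j$, and similarly $v^A$. View the dual code $C^\perp$ as a family of subsets of $[k]$. The average of $x^A$ over $C$ is $\one[A\in C^\perp]$. Therefore
\[
\E_{D_\theta}x^A=\frac{v^A+e_A}{1+e_\emptyset},\qquad\text{where }e_A=\sum_{B\in C^\perp,\,B\ne\emptyset}v^{A\triangle B}.
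\]
For $|A|\le2$ we have $|e_A|\le\zeta$, where $\zeta$ is the sum of $|v^B|$ over all $B\subseteq[k]$ with $|B|\ge k/10-2$. Multiplying by $1+e_\emptyset$ and using $|\E_{D_\theta}x^A|\le1$ gives $|\E_{D_\theta}x^A-v^A|\le2\zeta$. It follows that $|\mu_j|\le|v_j|+2\zeta$ and that the off-diagonal entries of $\Sigma$ are at most $6\zeta$ in absolute value. Its diagonal entries are at most $1$, so $\|\Sigma\|_{\mathrm{op}}\le1+6k\zeta$. The $v_j$ are independent with $\E|v_j|\le\lambda$, hence $\E\zeta\le2^k\lambda^{k/10-2}=2^{40-k}$. This proves \eqref{eq:moments}.

\emph{Accuracy forces correlation with the corpus.} Fix a learner with error $\epsilon_0$. Draw $S\sim D_\theta^n$ with entries $S_i=(a_i,x_i)$, and then draw $(a,z)\sim p_S$. Let
\[
F(\theta)=\E[z\mid\theta],\qquad\Gamma=\sum_{i=1}^n\E\ip z{x_i-\mu}.
\]
The gradient in $\theta$ of $\log D_\theta^n(S)$ is $\sum_i(x_i-\mu)$, so $\Gamma=\E\operatorname{div}F(\theta)$. The function $F$ is smooth and bounded with bounded first derivatives, and Gaussian integration by parts gives $\Gamma=\lambda^{-2}\E\ip\theta{F(\theta)}$. The same computation for $\mu$ in place of $F$ gives
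\[
\lambda^{-2}\E\ip\theta\mu=\E\operatorname{tr}\Sigma=k-\E\|\mu\|_2^2 .
\]
The error bound implies $\|F(\theta)-\mu\|_\infty\le2\epsilon_0$ for every $\theta$. Also $\E\|\theta\|_1\le\lambda k$ and $\|\mu\|_2^2\le\|\mu\|_1$. So
\begin{equation}\label{eq:large}
\Gamma\ge k-\E\|\mu\|_1-2\epsilon_0k/\lambda\ge0.98k .
\end{equation}

\emph{Linked NAF limits this correlation.} Suppose that the learner is $(\alpha,1)$-LNAF, and let $I_i$ indicate that the output is linked to $S_i$. Given $\theta$ and $S_{-i}$, the safe model is fixed and $S_i$ has law $D_\theta$. Thus \eqref{eq:lnaf} gives
\[
\E\big[I_i\ip z{x_i-\mu}^2\ \big|\ \theta,S_{-i}\big]\le e^\alpha\E_{(a',z')\sim q_{S_{-i}}}\ip{z'}{\Sigma z'}\le e^\alpha k\|\Sigma\|_{\mathrm{op}} .
\]
By \eqref{eq:moments} and the Cauchy--Schwarz inequality, the terms with $I_i=1$ contribute at most $n\sqrt{2e^\alpha k}$ to $\Gamma$.

If $I_i=0$, then $a=a_i$ and $z\ne x_i$. The distance of the code then gives $\ip z{x_i-\mu}\le0.8k+\|\mu\|_1$. The number of such $i$ is at most $1+X$, where $X$ is the number of pairs of training works with equal labels. The variable $X$ is independent of $\theta$, and $\E X\le n^2/(2k)$. Altogether,
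\[
\Gamma\le n\sqrt{2e^\alpha k}+0.81k\Big(1+\frac{n^2}{2k}\Big).
\]
If $n\le e^{-\alpha/2}\sqrt k/10$, the right side is below $0.15k+0.82k=0.97k$, contradicting \eqref{eq:large}. \qed

\subsection{Proof of Proposition~\ref{prop:elements}}\label{app:elements}

Take $\eta=\epsilon/8$, the corresponding $m$, and $\gamma=\min\{\alpha,\epsilon\}/4$. Set $\theta_0=\eta/(ms)$ and $\tau=\gamma\theta_0/(ms)$, which has the stated order.

For $y\in W^m$, let $\el(y)$ be the set of at most $ms$ elements carried by its entries. For each $F\subseteq\el(y)$, consider the models on $W$ that are supported on works carrying no element of $F$. Fix one of them, $\nu_{y,F}$, whose distance from $\hat y$ is within $\eta$ of the infimum. If there is no such model, let $\nu_{y,F}$ be an arbitrary model on $W$.

Given $S$, draw $J$ uniformly from $[n]^m$ and, independently, $\theta$ uniformly from $[0,\theta_0]$. Put
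\[
y=S_J,\qquad F=\{u\in\el(y):\freq_S(u)\le\theta\}.
\]
Call $(J,\theta)$ \emph{clear} if no $u\in\el(y)$ has $\freq_S(u)-\tau\le\theta<\freq_S(u)$. This fails with probability at most $ms\tau/\theta_0=\gamma$. The learner outputs $p_S=\E[\nu_{y,F}\mid\text{clear}]$.

\emph{Accuracy.} At most a fraction $ms\theta_0=\eta$ of the corpus carries an element of $F$. Conditioning $\hat S$ on the other works gives a candidate for $\nu_{y,F}$ within distance $\eta$ of $\hat S$. Hence $\nH{\nu_{y,F}-\hat y}\le2\eta+\|\hat S-\hat y\|_\cH$. By (V1) and convexity, $\E\nu_{y,F}$ is within $3\eta$ of $\E\hat y=\hat S$. Conditioning on a clear pair adds at most $\gamma$, and $3\eta+\gamma\le\epsilon$.

\emph{Safety.} For $|G|\le\tau n$, let $F^G$ be defined like $F$, except that the frequencies count only entries outside $G$ and are still divided by $n$. Let $q_{S_{-G}}=\E[\nu_{y,F^G}\mid J\text{ avoids }G]$, which depends only on $S_{-G}$. Each frequency drops by at most $\tau$, so $F^G=F$ for every clear pair.

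Now let $u\in\el(z)$ have $\freq_S(u)\le\tau$, and let $G=G_u$. If a clear pair has $J$ meeting $G$, then $u\in\el(y)$. Since $\freq_S(u)-\tau\le0\le\theta$, clearness forces $\freq_S(u)\le\theta$. Thus $u\in F$ and $\nu_{y,F}(z)=0$. It follows that
\[
p_S(z)\le\frac1{1-\gamma}\,\E\big[\nu_{y,F^G}(z)\,\one[J\text{ avoids }G]\big]\le e^\alpha q_{S_{-G}}(z).
\]
This proves \eqref{eq:element}. \qed

\medskip
To see that $\tau$ must depend on $s$, take thresholds on $W=[t]$, and give each pair of works an element carried by those two works alone. Let $1/\tau\le n<t$ and let $S$ have distinct entries. Every $z\notin\{S_j:j\ne i\}$ carries an element $u$ with $G_u=\{i\}$, so \eqref{eq:element} implies \eqref{eq:weak}. If $\tau$ did not depend on $s=t-1$, then (V1) would give learners with error $1/4$ and a sample size independent of $t$, contradicting Lemma~\ref{lem:ladder}.

\end{document}
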